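# SHARP PRIVACY THRESHOLDS FOR COMBINED BROADCAST AND INCREMENTAL OPTIMIZATION UNDER UNBIASED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed method of Iiduka and Hishinuma, the operator of a network receives one vector per round from each subnetwork and never sees an individual update. We determine how far its convergence theorem can be strengthened into a confidentiality guarantee by adding noise to these vectors. We work in $\mathbb R^d$ with nonincreasing step sizes $\lambda_n$ satisfying their conditions. The noise is conditionally unbiased and nondegenerate, satisfies a fourth-moment bound, and must preserve mean-square convergence. For smooth strongly convex objectives, an unconstrained subnetwork can conceal how its total objective is divided among its users if and only if $\sum_n\lambda_n^3<\infty$. For quadratic objectives and affine firmly nonexpansive constraint mappings, we characterize the pairs of instances that the operator can tell apart with certainty under every such noise. All other pairs can be made arbitrarily close in total variation. For generic unconstrained quadratic instances with $d\ge2$, a subnetwork of $k$ users is completely exposed exactly when $\sum_n\lambda_n^{2k-1}=\infty$. Without noise, and with distinct step sizes, its exposure takes $\Theta(kd)$ rounds.

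**Key words.** broadcast algorithm, distributed optimization, fixed point, identifiability, incremental method, lower bound, privacy

**AMS subject classifications.** 65K05, 90C25, 60G30, 68P27

## 1. Introduction.

Consider a network formed by an operator, indexed by $0$, and a set $\mathcal I$ of users divided into $S$ subnetworks. Participant $i$ holds a strongly convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$, both private. The common task is to

$$\text{minimize }\sum_{i\in\{0\}\cup\mathcal I}f^{(i)}(x)\ \text{ subject to }\ x\in\bigcap_{i\in\{0\}\cup\mathcal I}\mathrm{Fix}\big(T^{(i)}\big).\tag{1.1}$$

In the method of Iiduka and Hishinuma [10], the operator sends its iterate to every subnetwork. The users of a subnetwork apply $T^{(i)}(\mathrm{Id}-\lambda_n\nabla f^{(i)})$ one after another, and the operator averages the final points with its own update. The iterates converge to the solution, and nobody has to hand over private data.

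No formal privacy theorem is claimed in [10], but the architecture suggests one. A pure broadcast method shows the operator each user's update. A subnetwork without constraints instead returns

$$x-\lambda\sum_j\nabla f_j(x)+O(\lambda^2),\tag{1.2}$$

whose leading terms involve only the total objective of its users. This raises two questions.

(i) How much does the remainder in (1.2) reveal?

(ii) Can noise hide the remainder without destroying convergence?

For $\lambda_n=\lambda_0(n+1)^{-a}$ with $0<a<1/2$, the range allowed in [10], our answers are as follows. Noise always means noise satisfying Assumption 3.2 that preserves mean-square convergence.

- An unconstrained subnetwork can hide the division of its total objective if $a>1/3$. If $a\le1/3$, every such subnetwork with at least two users fails to hide it. On unconstrained instances with $a>1/3$, hiding it is compatible with mean-square error $O(n^{-b})$ exactly when $b<3a-1$ (Theorem 3.2).
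- For quadratic objectives and affine mappings, we identify exactly the information that no noise can hide. Further coefficients become visible at $a=1/3,1/4,1/5,\dots$ (Theorem 3.3).
- For generic unconstrained quadratic instances in dimension $d\ge2$, a subnetwork of $k$ users is completely exposed exactly when $(2k-1)a\le1$ (Theorem 3.4). Without noise, $k(d+1)$ rounds suffice to recover all its gradients, and $k(d+3)/2$ are necessary (Theorem 3.5).

The operator is passive throughout: it follows the algorithm and examines what it receives.

The closest reconstruction results are those of Farokhi, Shames, Rabbat, and Johansson [4], who recover one quadratic function from gradient iterates, and of Gade and Vaidya [6], who recover polynomial objectives from the states of a consensus method. In our setting, all intermediate states are hidden. Other attacks on aggregated messages use varying participation [11], the linear structure of gossip [3], or surrogates for several local steps [7]. Nozari, Tallapragada, and Cortés [12] prove that perturbing the messages of an asymptotically stable algorithm cannot give differential privacy. We ask for less, since we allow the solution and the subnetwork totals to be disclosed, and then the answer depends on the step sizes. Hidden intermediate states are also used for privacy amplification in [2, 5]. To our knowledge, neither the thresholds above nor the recovery of every user from the ends of an incremental pass has been established before.

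Our tools have classical sources. Lemma 3.3 is a version of the martingale singularity criterion of Kabanov, Liptser, and Shiryaev (see [13, Chapter VII]). The fact that noise excites a linear system, and so helps to identify it, is familiar in system identification [14]. Right factors of a matrix polynomial are described through its eigenpairs in [8].

Section 2 fixes notation and states the problem. Section 3 states and proves the theorems. Section 4 considers the storage model of [10], and section 5 discusses what remains open.

## 2. Mathematical preliminaries.

**2.1. Notation.** We use the Euclidean norm on $\mathbb R^d$ and the induced matrix norm. The letters $c,C$ denote positive constants that are independent of $n$ and may change between occurrences.

The subnetworks are nonempty, and each has a fixed processing order. When discussing one subnetwork, we number its users $1,\dots,k$ in that order and write $T_j,f_j$ for their data. If it is subnetwork $s$, we put

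$$\Phi^{(s)}(\cdot,\lambda):=T_k(\mathrm{Id}-\lambda\nabla f_k)\circ\cdots\circ T_1(\mathrm{Id}-\lambda\nabla f_1).$$

We also put $\Phi^{(0)}(\cdot,\lambda):=T^{(0)}(\mathrm{Id}-\lambda\nabla f^{(0)})$ and

$$\Phi:=\big(\Phi^{(1)},\dots,\Phi^{(S)}\big),\qquad \Psi:=\frac1{S+1}\sum_{s=0}^S\Phi^{(s)}.$$

**2.2. Definitions and propositions.** An *instance* is a family $(T^{(i)},f^{(i)})$ with the following properties.

(A1) The mappings $T^{(i)}$ are firmly nonexpansive and have a common fixed point.

(A2) For some $\alpha,L>0$, each $f^{(i)}$ is $\alpha$-strongly convex with an $L$-Lipschitz gradient.

We write $x^\star$ for the solution of (1.1). For $0<\lambda\le1/L$, each $\mathrm{Id}-\lambda\nabla f^{(i)}$ is $(1-\alpha\lambda)$-Lipschitz, and hence so is $\Psi(\cdot,\lambda)$.

A subnetwork or an instance is *unconstrained* if all its mappings equal $\mathrm{Id}$. An instance is *linear-quadratic* if its mappings are affine and its objectives are quadratic.

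PROPOSITION 2.1 ([10, Theorem 3.1]). *Let $(\lambda_n)\subset(0,1)$ satisfy*

$$\text{(C1) }\lambda_n\to0,\qquad\text{(C2) }\sum_n\lambda_n=\infty,\qquad\text{(C3) }\frac1{\lambda_{n+1}}\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|\to0.$$

*For every instance and initial point, the sequence $\bar x_{n+1}=\Psi(\bar x_n,\lambda_n)$ converges to $x^\star$.*

PROPOSITION 2.2 ([1, Lemma 1.2]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\beta_n$, where $\gamma_n\in(0,1]$, $\sum\gamma_n=\infty$, and $\beta_n\to0$. Then $a_n\to0$.*

We need two standard facts from probability. The first combines Burkholder's inequality [9] with Minkowski's inequality. The second is the chain rule for relative entropy.

PROPOSITION 2.3.

(i) *Real martingale differences $X_l$ satisfy $\|\sum_lX_l\|_{L^4}^2\le C\sum_l\|X_l\|_{L^4}^2$ with an absolute constant $C$.*

(ii) *Let $\mathbb P,\tilde{\mathbb P}$ be laws of a sequence $(y_n)$. Suppose that, given the past, $y_n$ is Gaussian with covariance $\sigma_n^2\mathrm{Id}$ under both laws, and that the conditional means differ by $\Delta_n$. Then*

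$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=\frac12\sum_n\frac{\mathbb E_{\mathbb P}\|\Delta_n\|^2}{\sigma_n^2}.$$

**2.3. Main problem.** A *pair* consists of two instances with the same subnetworks, orders, operator data $(T^{(0)},f^{(0)})$, initial point, and step sizes. A tilde marks objects belonging to the second instance.

PROBLEM 2.1. *For which pairs can the subnetworks, by adding unbiased noise that preserves convergence, prevent the operator from deciding which instance is being solved?*

Two kinds of pairs will recur. A pair has *equal totals* if the mappings agree, the objectives differ only within unconstrained subnetworks, and each subnetwork has the same sum of objectives in both instances. A *transfer pair* is the special case in which the only change is

$$\tilde f_1=f_1+\langle h,\cdot\rangle,\qquad\tilde f_2=f_2-\langle h,\cdot\rangle\qquad(h\ne0)$$

in one unconstrained subnetwork.

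## 3. The perturbed algorithm and its privacy analysis.

ALGORITHM 3.1.

Step 0. The operator chooses $x_0\in\mathbb R^d$ and sets $n:=0$.

Step 1. Subnetwork $s$ receives $x_n$ and returns $y_n^{(s)}:=\Phi^{(s)}(x_n,\lambda_n)+e_n^{(s)}$.

Step 2. The operator computes

$$x_{n+1}:=\frac1{S+1}\Big(\Phi^{(0)}(x_n,\lambda_n)+\sum_{s=1}^Sy_n^{(s)}\Big),$$

increases $n$ by one, and returns to Step 1.

Write $y_n,e_n\in\mathbb R^{Sd}$ for the stacked vectors and $\bar e_n:=\sum_se_n^{(s)}/(S+1)$. Then $x_{n+1}=\Psi(x_n,\lambda_n)+\bar e_n$, and $e_n=0$ gives the method of [10]. The *transcript* is the entire sequence $(y_n)$.

ASSUMPTION 3.1. *The sequence $(\lambda_n)\subset(0,1)$ is nonincreasing and satisfies* (C1)–(C3).

ASSUMPTION 3.2. *Let $\mathcal F_n$ be the history before round $n$. There are deterministic levels $\sigma_n>0$ and a constant $\kappa$ such that*

$$\mathbb E[e_n\mid\mathcal F_n]=0,\qquad\mathbb E[e_ne_n^{\mathsf T}\mid\mathcal F_n]\succeq\sigma_n^2\mathrm{Id},\qquad\mathbb E[\|e_n\|^4\mid\mathcal F_n]\le\kappa^2\sigma_n^4.$$

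Assumption 3.1 is in force throughout, and Assumption 3.2 whenever noise is present. Independent Gaussian, Laplace, and uniform noises are covered. The distribution may also depend on the history and on the private data, and the levels may be arbitrarily irregular. *Gaussian noise* will mean independent $e_n\sim\mathcal N(0,\sigma_n^2\mathrm{Id})$.

We call the levels *admissible* if the sequence

$$v_0:=0,\qquad v_{n+1}:=(1-\lambda_n)v_n+\sigma_n^2\tag{3.1}$$

tends to zero. This is exactly the condition needed for convergence.

THEOREM 3.1. *If the levels are admissible, then $\mathbb E\|x_n-x^\star\|^2\to0$ for every instance. If this convergence holds for even one unconstrained instance, then the levels are admissible.*

We call a pair *exposed* if, for all admissible levels and all noises with those levels, the two transcript laws are mutually singular. The operator then has a test that almost surely gives the right answer.

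We call a pair *concealable* if, for every $\varepsilon>0$, some Gaussian noise with admissible levels makes the two laws equivalent and at most $\varepsilon$ apart in total variation.

THEOREM 3.2.

(i) *If $\sum_n\lambda_n^3<\infty$, every pair with equal totals is concealable.*

(ii) *If $\sum_n\lambda_n^3=\infty$, every transfer pair is exposed.*

(iii) *Let $\lambda_n=\lambda_0(n+1)^{-a}$ with $1/3<a<1/2$, and consider unconstrained instances. For every $0<b<3a-1$, the noise in* (i) *can be chosen so that $\mathbb E\|x_n-x^\star\|^2=O(n^{-b})$. Conversely, suppose that a transfer pair is run with noises of common levels and that $\mathbb E\|x_n-x^\star\|^2=O(n^{-(3a-1)})$ for one of its instances. Then its transcript laws are mutually singular.*

To describe what is exposed when $\sum\lambda_n^3=\infty$, define

$$m:=\sup\Big\{j\in\mathbb N:\sum_n\lambda_n^j=\infty\Big\}.$$

Thus $m=\lfloor1/a\rfloor$ for power step sizes.

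For a linear-quadratic instance, the feasible set is $x^\star+V$ for a linear subspace $V$. Let $\Pi$ be the orthogonal projection onto $V$. There are polynomials $P(\lambda)=\sum_{j\ge0}\lambda^jP_j$ and $p(\lambda)=\sum_{j\ge1}\lambda^jp_j$ such that

$$\Phi(x,\lambda)=(x^\star,\dots,x^\star)+P(\lambda)(x-x^\star)+p(\lambda).\tag{3.2}$$

The *visible data* of the instance are

$$x^\star;\qquad P_j\ \ (2j\le m);\qquad P_j\Pi\ \text{ and }\ p_j\ \ (2j-1\le m).$$

THEOREM 3.3. *A pair of linear-quadratic instances is concealable if its visible data agree, and is exposed otherwise.*

Countably many pairwise singular laws are carried by disjoint events. Hence, for a fixed noise mechanism, the operator can almost surely identify the visible data within any countable family of linear-quadratic instances, such as those with rational coefficients.

The next theorem translates visible data into information about individual users. "Almost every" refers to Lebesgue measure.

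THEOREM 3.4. *Let $d\ge2$, consider unconstrained quadratic instances, and fix a subnetwork of $k$ users. For almost every tuple of Hessians of these users, every instance with these Hessians has the following properties.*

(i) *If $\sum_n\lambda_n^{2k-1}=\infty$, it forms an exposed pair with every unconstrained quadratic alternative in which some $\nabla f_j$, $1\le j\le k$, is different.*

(ii) *If $\sum_n\lambda_n^{2k-1}<\infty$, then $J:=\lceil m/2\rceil<k$. Choose any $k-J$ of these users and prescribe arbitrary new minimizers for their objectives. There is a concealable alternative with these minimizers, obtained by changing only linear terms within the subnetwork.*

For the unperturbed method, exposure takes finitely many rounds.

THEOREM 3.5. *Let $d\ge2$, let $e_n=0$, and let $(\lambda_n)$ be strictly decreasing. Fix a subnetwork of $k$ users. For almost every unconstrained quadratic instance and initial point, the first $k(d+1)$ rounds determine $\nabla f_1,\dots,\nabla f_k$ among all such instances. Fewer than $k(d+3)/2$ rounds do not.*

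### 3.1. Proof of Theorem 3.1.

Call a positive sequence $(\beta_n)$ *slow* if $\beta_{n+1}\ge(1-o(\lambda_n))\beta_n$.

LEMMA 3.1.

(i) *The sequence $(\lambda_n)$ is slow, and $m\ge2$.*

(ii) *If $(\beta_n)$ is slow, $a_n\ge0$, and eventually $a_{n+1}\le(1-c\lambda_n)a_n+C\lambda_n\beta_n$, then $a_n=O(\beta_n)$.*

(iii) *If $c>0$ and eventually $w_{n+1}=(1-c\lambda_n)w_n+\sigma_n^2$, then $w_n\to0$ if and only if the levels are admissible.*

*Proof.* (i) Condition (C3) gives $\lambda_n-\lambda_{n+1}=o(\lambda_n^3)$ and $\lambda_{n+1}^{-2}-\lambda_n^{-2}\to0$. The latter implies $\lambda_n^{-2}=o(n)$, so $\sum\lambda_n^2=\infty$.

(ii) Eventually $\beta_{n+1}\ge(1-c\lambda_n/2)\beta_n$. From then on, a bound $a_n\le K\beta_n$ with $K\ge2C/c$ propagates by induction.

(iii) Let $w,w'$ satisfy the recursion with constants $c,c'$. Then

$$w_{n+1}-w'_{n+1}=(1-c\lambda_n)(w_n-w_n')+(c'-c)\lambda_nw_n'.$$

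If $w_n'\to0$, Proposition 2.2 gives $|w_n-w_n'|\to0$. Apply this in both directions with one sequence equal to $(v_n)$. □

*Proof of Theorem 3.1.* Let $(\bar x_n)$ be the unperturbed run from $x_0$, and put $D_n:=\mathbb E\|x_n-\bar x_n\|^2$. Unbiasedness gives

$$D_0=0,\qquad D_{n+1}\le\ell_nD_n+C\sigma_n^2,\tag{3.3}$$

where $\ell_n$ is the squared Lipschitz constant of $\Psi(\cdot,\lambda_n)$. Eventually $\ell_n\le1-\alpha\lambda_n$. For admissible levels, Lemma 3.1(iii) gives $D_n\to0$, and Proposition 2.1 gives the first assertion.

For an unconstrained instance, $\mathrm{Id}-\Psi(\cdot,\lambda)$ is $C\lambda$-Lipschitz. Put $W_n:=\mathbb E\|x_n-\mathbb Ex_n\|^2$. This is half the mean squared distance between two independent copies of $x_n$. Consequently, for large $n$,

$$W_{n+1}\ge(1-C\lambda_n)W_n+c\sigma_n^2.\tag{3.4}$$

Mean-square convergence implies $W_n\to0$. Comparison with the corresponding equality and Lemma 3.1(iii) show that the levels are admissible. □

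### 3.2. Proof of Theorem 3.2.

The following lemma is the reason that no scheduling of the noise can move the thresholds.

LEMMA 3.2. *Let the levels be admissible and let $j$ be an integer.*

(i) *If $1\le2j-1\le m$, then $\sum_n\lambda_n^{2j}/\sigma_n^2=\infty$.*

(ii) *If $0\le2j\le m$, then $\sum_n\lambda_n^{2j}\sigma_{n-1}^2/\sigma_n^2=\infty$.*

(iii) *Let $c>0$, $c\lambda_{n_0}\le1/2$, $w_{n_0}=0$, and $w_{n+1}=(1-c\lambda_n)w_n+\sigma_n^2$ for $n\ge n_0$. If $1\le2j-1\le m$, then $\sum_n\lambda_n^{2j}w_n/\sigma_n^2=\infty$.*

*Proof.* We use summation by parts in the following form. If the partial sums of $a_n-b_n$ are bounded below and $(\omega_n)$ is nonnegative and nonincreasing, then the partial sums of $\omega_n(a_n-b_n)$ are bounded below.

(i) By (3.1),

$$\sum_{n\le N}\sigma_n^2=v_{N+1}+\sum_{n\le N}\lambda_nv_n\le C\sum_{n\le N}\lambda_n.$$

The Cauchy–Schwarz inequality gives $\sum_{n\le N}\lambda_n^2/\sigma_n^2\ge C^{-1}\sum_{n\le N}\lambda_n$. Take $\omega_n=\lambda_n^{2j-2}$.

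(ii) The levels are bounded, because $\sigma_n^2\le v_{n+1}$. From $t\ge1+\log t$,

$$\sum_{n=1}^N\frac{\sigma_{n-1}^2}{\sigma_n^2}\ge N+\log\frac{\sigma_0^2}{\sigma_N^2}\ge N-C.$$

Take $\omega_n=\lambda_n^{2j}$.

(iii) For $n>n_0$, put $r_n:=\sigma_n^2/w_n$, so that $w_{n+1}/w_n=1-c\lambda_n+r_n$. We claim that

$$10c\,\frac{\lambda_n^2}{r_n}\ge\lambda_n-\frac2c\log\frac{w_{n+1}}{w_n}.$$

If $r_n\ge2c\lambda_n$, the logarithm is at least $c\lambda_n/2$, and the right side is nonpositive. Otherwise the left side is at least $5\lambda_n$, while the logarithm is at least $-2c\lambda_n$. This proves the claim.

The logarithms telescope, and $(w_n)$ is bounded by Lemma 3.1(iii). Take $\omega_n=\lambda_n^{2j-2}$. □

For a pair, $x_n$ is the same function of $y_0,\dots,y_{n-1}$ in both instances. Thus

$$\Delta_n:=\Phi(x_n,\lambda_n)-\tilde\Phi(x_n,\lambda_n),\qquad \Gamma_N:=\sum_{n\le N}\frac{\|\Delta_n\|^2}{\sigma_n^2}$$

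are functions of the transcript.

LEMMA 3.3. *If $\Gamma_\infty=\infty$ almost surely under the first instance, the transcript laws are mutually singular.*

*Proof.* Under either instance, $X_n:=\langle\Delta_n,e_n\rangle/\sigma_n^2$ has conditional mean zero and conditional variance at most $\kappa(\Gamma_n-\Gamma_{n-1})$, where $\Gamma_{-1}:=0$. Since $\Gamma_n$ is $\mathcal F_n$-measurable and

$$\sum_n\frac{\Gamma_n-\Gamma_{n-1}}{(1+\Gamma_n)^2}\le1,$$

the martingale $\sum_nX_n/(1+\Gamma_n)$ is bounded in $L^2$ and converges. Kronecker's lemma gives $\Gamma_N^{-1}\sum_{n\le N}X_n\to0$ almost surely on $\{\Gamma_\infty=\infty\}$.

Now consider the statistic

$$Z_N:=\sum_{n\le N}\frac{\langle\Delta_n,\ y_n-\Phi(x_n,\lambda_n)\rangle}{\sigma_n^2}.\tag{3.5}$$

On $\{\Gamma_\infty=\infty\}$, the ratio $Z_N/\Gamma_N$ tends to $0$ under the first instance and to $-1$ under the second. The event $\{\Gamma_\infty=\infty,\ Z_N/\Gamma_N\to0\}$ therefore separates the laws. □

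We next construct the concealing noise. Suppose that $m<\infty$. There is a slow sequence $(\tau_n)$ with

$$\tau_n\to0,\qquad\sum_n\lambda_n^{m+1}/\tau_n<\infty.\tag{3.6}$$

Indeed, put $r_n:=\sum_{l\ge n}\lambda_l^{m+1}$ and

$$\tau_0:=\sqrt{r_0},\qquad\tau_{n+1}:=\max\{\sqrt{r_{n+1}},\ (1-\lambda_n^2)\tau_n\}.$$

This sequence is slow and nonincreasing. Its limit is zero because $r_n\to0$ and $\sum\lambda_n^2=\infty$. The series in (3.6) is at most $\sum(r_n-r_{n+1})/\sqrt{r_n}\le2\sqrt{r_0}$.

Given any slow sequence satisfying (3.6), a number $B\ge1$, and $N\in\mathbb N$, set

$$\sigma_n^2:=B^{\min\{n,N\}+1}\lambda_n\tau_n,\qquad B_n:=B^{\min\{n,N+1\}}.\tag{3.7}$$

These levels are admissible by Lemma 3.1(ii). Since $\sigma_l^2\le B_n\lambda_l\tau_l$ for $l<n$, (3.3) and the same lemma give, for Gaussian noise,

$$D_n\le CB_n\tau_n,\tag{3.8}$$

with $C$ independent of $B$ and $N$.

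LEMMA 3.4. *Suppose that, under Gaussian noise with levels* (3.7)*, both instances of a pair satisfy*

$$\mathbb E\|\Delta_n\|^2\le CB_n\lambda_n^{m+2},$$

*with $C$ independent of $B$ and $N$. Then the pair is concealable.*

*Proof.* By Proposition 2.3(ii), the relative entropy in either direction is at most

$$\frac CB\sum_{n\le N}\frac{\lambda_n^{m+1}}{\tau_n}+C\sum_{n>N}\frac{\lambda_n^{m+1}}{\tau_n}.$$

This is finite, so the laws are equivalent. It becomes arbitrarily small when first $N$ and then $B$ are chosen large. Pinsker's inequality bounds the total variation. □

Equivalence already holds for $B=1$, with levels that depend only on the step sizes.

*Proof of Theorem 3.2.* (i) Here $m=2$. By Lipschitz continuity of the gradients, the remainder in (1.2) has norm at most $C\lambda^2(1+\|x\|)$. Equal totals therefore imply $\|\Delta_n\|\le C\lambda_n^2(1+\|x_n\|)$. The unperturbed run is bounded, so (3.8) gives $\mathbb E\|\Delta_n\|^2\le CB_n\lambda_n^4$. Apply Lemma 3.4.

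(ii) Put $z:=x-\lambda\nabla f_1(x)$. After the second user, the two instances produce

$$z-\lambda\nabla f_2(z)\qquad\text{and}\qquad z-\lambda\nabla f_2(z-\lambda h).$$

Strong convexity puts these points at distance at least $\alpha\lambda^2\|h\|$. For $\lambda<1/L$, each remaining user multiplies the distance by at least $1-L\lambda$. Hence, for all large $n$ and every transcript,

$$\|\Delta_n\|\ge c\lambda_n^2.\tag{3.9}$$

Apply Lemma 3.2(i) with $j=2$, and then Lemma 3.3.

(iii) For $0<b<3a-1$, the sequence $\tau_n=(n+1)^{-b}$ is slow and satisfies (3.6). We may use it in (i), and then $D_n=O(n^{-b})$. Since the instance is unconstrained, $\Psi(x^\star,\lambda)-x^\star=O(\lambda^2)$. Lemma 3.1(ii) gives $\|\bar x_n-x^\star\|=O(\lambda_n)$. As $b<2a$, the stated rate follows.

Conversely, suppose that the mean-square error is $O(n^{1-3a})$. Summing (3.4) gives $\sum_{N\le n<2N}\sigma_n^2=O(N^{2-4a})$. By the Cauchy–Schwarz inequality,

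$$\sum_{N\le n<2N}\frac{\lambda_n^4}{\sigma_n^2}\ge\frac{\big(\sum_{N\le n<2N}\lambda_n^2\big)^2}{\sum_{N\le n<2N}\sigma_n^2}\ge c$$

for all large $N$. Thus (3.9) gives $\Gamma_\infty=\infty$, and Lemma 3.3 applies. □

*Remark 3.1.* Part (i) fails for constrained subnetworks. With $k=2$, $T_1\equiv0$, and $T_2=\mathrm{Id}$, the unperturbed message is $-\lambda\nabla f_2(0)$. Transferring $h$ gives $\|\Delta_n\|=\lambda_n\|h\|$. Lemma 3.2(i) with $j=1$ shows that this is exposed for all step sizes in Assumption 3.1.

### 3.3. Proof of Theorem 3.3.

For a linear-quadratic instance, write

$$\Psi(x,\lambda)=x^\star+M(\lambda)(x-x^\star)+q(\lambda).$$

Here $M$ and $q$ are polynomials, and $q(0)=0$. Put $\Pi^\perp:=\mathrm{Id}-\Pi$.

LEMMA 3.5.

(i) *We have $M(0)\Pi=\Pi M(0)=\Pi$ and $\rho:=\|M(0)\Pi^\perp\|<1$.*

(ii) *An unperturbed run, started at any time and any point, satisfies $\|\bar x_n-x^\star\|=O(\lambda_n)$.*

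*Proof.* (i) Let $Q_i$ be the linear part of $T^{(i)}$. A matrix of norm at most one has the same fixed vectors as its transpose, so $Q_i\Pi=\Pi Q_i=\Pi$. This gives the identities, because $M(0)$ is an average of products of the $Q_i$.

If $\|M(0)z\|=\|z\|$, each product preserves the norm of $z$. Applying

$$\|Q_iz\|^2+\|z-Q_iz\|^2\le\|z\|^2$$

successively along each product shows that $Q_iz=z$ for all $i$. Thus $z\in V$, and compactness gives $\rho<1$.

(ii) Optimality of $x^\star$ gives

$$\Pi q'(0)=-\frac1{S+1}\Pi\sum_i\nabla f^{(i)}(x^\star)=0.$$

By (i), there is a vector $g$ with $(\mathrm{Id}-M(0))g=q'(0)$. For $\zeta_n:=\bar x_n-x^\star-\lambda_ng$, we obtain

$$\zeta_{n+1}=M(\lambda_n)\zeta_n+(\lambda_n-\lambda_{n+1})g+O(\lambda_n^2).$$

Eventually, therefore, $\|\zeta_{n+1}\|\le(1-\alpha\lambda_n)\|\zeta_n\|+C\lambda_n^2$. Apply Lemma 3.1(ii). □

LEMMA 3.6. *Consider a linear-quadratic pair. If, under the first instance, $\mathbb E[\Gamma_\infty\mid\mathcal F_{n_0}]=\infty$ almost surely for every sufficiently large $n_0$, then $\Gamma_\infty=\infty$ almost surely.*

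*Proof.* Take all moments conditionally on $\mathcal F_{n_0}$. Each coordinate of $\Delta_n$ has the form

$$X=\mu+\sum_{n_0\le l<n}\langle\gamma_l,e_l\rangle,$$

where $\mu$ is $\mathcal F_{n_0}$-measurable and the $\gamma_l$ are deterministic. Assumption 3.2 and Proposition 2.3(i) give

$$\|X^2\|_{L^2}\le C\Big(\mu^2+\sum_l\|\gamma_l\|^2\sigma_l^2\Big)\le C\,\mathbb EX^2,$$

with $C$ depending only on $\kappa$. Hence $\|\Gamma_N\|_{L^2}\le C\,\mathbb E\Gamma_N$.

By the Paley–Zygmund inequality, $\Gamma_N\ge\frac12\mathbb E\Gamma_N$ with conditional probability at least $1/(4C^2)$. Letting $N\to\infty$ gives

$$\mathbb P(\Gamma_\infty=\infty\mid\mathcal F_{n_0})\ge1/(4C^2).$$

As $n_0\to\infty$, the left side converges almost surely to the indicator of the event, by Lévy's zero–one law. That indicator is therefore one. □

*Proof of Theorem 3.3.* If the solutions differ, Theorem 3.1 gives a subsequence of $(x_n)$ that converges almost surely to different points under the two laws. The pair is then exposed.

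Assume that the solutions agree. With $\delta P:=P-\tilde P$ and $\delta p:=p-\tilde p$,

$$\Delta_n=\delta P(\lambda_n)(x_n-x^\star)+\delta p(\lambda_n).\tag{3.10}$$

*Different visible data.* Fix admissible levels and a large $n_0$, and take moments conditionally on $\mathcal F_{n_0}$. The mean $\mathbb Ex_n$ follows the unperturbed recursion, and

$$x_n-\mathbb Ex_n=\sum_{l=n_0}^{n-1}M(\lambda_{n-1})\cdots M(\lambda_{l+1})\bar e_l.\tag{3.11}$$

The summands are uncorrelated, and the covariance of $\bar e_l$ is at least $c\sigma_l^2\mathrm{Id}$. By Lemmas 3.3 and 3.6, it suffices to show that $\sum_n\mathbb E\|\Delta_n\|^2/\sigma_n^2=\infty$. There are three cases.

(a) Suppose that $\delta P_j\ne0$ for some $j$ with $2j\le m$, and take the least such $j$. The last summand of (3.11) gives

$$\mathbb E\|\Delta_n\|^2\ge c\lambda_n^{2j}\sigma_{n-1}^2$$

for large $n$. Apply Lemma 3.2(ii).

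If (a) fails, then $P_0=\tilde P_0$. Since the operator data agree, $M(0)=\tilde M(0)$, and Lemma 3.5(i) gives $\Pi=\tilde\Pi$. Moreover, $\delta P(\lambda)=O(\lambda^j)$ whenever $2j-1\le m$.

(b) Suppose that (a) fails and $\delta P_j\Pi\ne0$ for some $j$ with $2j-1\le m$. Some row $u(\lambda)^{\mathsf T}$ of the polynomial $\lambda^{-j}\delta P(\lambda)$ has $\Pi u(0)\ne0$. Choose $\gamma>0$ so that, for small $\lambda$, the vector $u(\lambda)$ lies in

$$K:=\{u:\|\Pi^\perp u\|\le\gamma\|\Pi u\|\}.$$

For $u\in K$, Lemma 3.5(i) gives

$$\|\Pi M(\lambda)^{\mathsf T}u\|\ge(1-C\lambda)\|\Pi u\|,\qquad\|\Pi^\perp M(\lambda)^{\mathsf T}u\|\le(\rho\gamma+C\lambda)\|\Pi u\|.$$

Since $\rho<1$, the matrix $M(\lambda)^{\mathsf T}$ maps $K$ into itself for small $\lambda$. Using the first inequality repeatedly in (3.11), we get

$$\mathbb E\|\Delta_n\|^2\ge c\lambda_n^{2j}\sum_{l=n_0}^{n-1}\sigma_l^2\prod_{i=l+1}^{n-1}(1-2C\lambda_i).$$

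The sum is the sequence $w_n$ of Lemma 3.2(iii), with constant $2C$. That lemma applies.

(c) In the remaining case, (a) fails and $\delta p_j\ne0$ for some $j$ with $2j-1\le m$. Take the least such $j$. Lemma 3.5(ii) and $\delta P(\lambda)=O(\lambda^j)$ give

$$\mathbb E\Delta_n=\lambda_n^j\delta p_j+O(\lambda_n^{j+1}).$$

Apply Jensen's inequality and Lemma 3.2(i).

*Equal visible data.* If $m=\infty$, then $\Phi=\tilde\Phi$, and Gaussian noise gives identical laws. Otherwise, for $\lambda\in(0,1)$,

$$\|\delta P(\lambda)\|^2\le C\lambda^{m+1},\qquad\|\delta P(\lambda)\Pi\|^2+\|\delta p(\lambda)\|^2\le C\lambda^{m+2}.\tag{3.12}$$

Use Gaussian noise with levels (3.7), first with $B=1$, and take unconditional moments. Put $z_n:=x_n-\bar x_n$ and $\eta_n:=\mathbb E\|\Pi^\perp z_n\|^2$. By (3.8), $\mathbb E\|z_n\|^2\le C\tau_n$. We also have

$$\|\Pi^\perp M(\lambda)z\|\le\rho\|\Pi^\perp z\|+C\lambda\|z\|.$$

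The inequality $(\rho s+t)^2\le\rho s^2+t^2/(1-\rho)$ now gives $\eta_{n+1}\le\rho\eta_n+C\lambda_n\tau_n$. Since $(\lambda_n\tau_n)$ is slow, induction yields $\eta_n\le C\lambda_n\tau_n$.

For general $B$, these two bounds are multiplied by at most $B_n$, because both moments are nonnegative linear combinations of $\sigma_0^2,\dots,\sigma_{n-1}^2$. Substitute

$$x_n-x^\star=(\bar x_n-x^\star)+\Pi z_n+\Pi^\perp z_n$$

into (3.10). Lemma 3.5(ii) and (3.12) give

$$\mathbb E\|\Delta_n\|^2\le CB_n\big(\lambda_n^{m+3}+\lambda_n^{m+2}\tau_n+\lambda_n^{m+2}\big)\le CB_n\lambda_n^{m+2}.$$

The same argument applies under the second instance. Lemma 3.4 completes the proof. □

### 3.4. Proofs of Theorems 3.4 and 3.5.

For an unconstrained subnetwork with $\nabla f_j(x)=A_jx+b_j$, put

$$R_j(\lambda):=(\mathrm{Id}-\lambda A_k)\cdots(\mathrm{Id}-\lambda A_{j+1}),\qquad R_k:=\mathrm{Id}.$$

Then

$$\Phi^{(s)}(x,\lambda)=R_0(\lambda)x-\lambda\sum_{j=1}^kR_j(\lambda)b_j.\tag{3.13}$$

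A matrix polynomial usually has many factorizations into linear factors. Symmetry of the Hessians singles out the right one.

LEMMA 3.7. *Let $d\ge2$. For almost every positive definite tuple $(A_1,\dots,A_k)$ and every $(b_1,\dots,b_k)$, no other quadratic data give the same mapping* (3.13).

*Proof.* Put $F_j(z):=(z\mathrm{Id}-A_j)\cdots(z\mathrm{Id}-A_1)$ and $F_0:=\mathrm{Id}$. The mapping determines $F_k(z)=z^kR_0(1/z)$.

For almost every tuple, the $kd$ eigenvalues of $A_1,\dots,A_k$ are distinct. If $A_ju=\mu u$ with $\|u\|=1$, then $\ker F_k(\mu)$ is spanned by

$$\xi_\mu:=F_{j-1}(\mu)^{-1}u.$$

We claim that, for almost every tuple, $\xi_\mu\perp \xi_{\mu'}$ only if both eigenvalues belong to $A_1$.

Parametrize all symmetric tuples by $A_j=O_j\Lambda_jO_j^{\mathsf T}$, with $O_j\in SO(d)$ and $\Lambda_j$ diagonal. This is a smooth surjection from a connected manifold of the same dimension, so it maps null sets to null sets. After inverses are replaced by adjugates, each inner product in question is real analytic on this manifold. It suffices to show that it does not vanish identically.

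Suppose first that $\mu,\mu'$ belong to $A_j,A_{j'}$ with $j<j'$. Varying $O_{j'}$ makes the eigenvector $u'$ an arbitrary unit vector, without changing $\xi_\mu$ or $F_{j'-1}(\mu')$. Some choice gives a nonzero inner product.

Suppose next that both belong to $A_j$ with $j\ge2$. Take $A_1=\dots=A_{j-1}=\Lambda:=\mathrm{diag}(1,0,\dots,0)$ and $\mu,\mu'>1$. The inner product is

$$u^{\mathsf T}\big[(\mu\mathrm{Id}-\Lambda)(\mu'\mathrm{Id}-\Lambda)\big]^{-(j-1)}u'.$$

The matrix here is symmetric and not scalar, so this is nonzero for some orthonormal $u,u'$. The claim follows.

Now let $z\mathrm{Id}-\tilde A_1$ be the right factor in any symmetric factorization of $F_k$. The eigenvalues of $\tilde A_1$ are distinct, since $\det F_k$ has simple roots. Its eigenvectors lie in the corresponding kernels of $F_k$ and are pairwise orthogonal. Since $d\ge2$, the claim shows that all its eigenpairs are those of $A_1$. Hence $\tilde A_1=A_1$. Cancel this factor and use induction on $k$.

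Finally, $R_j$ has degree $k-j$ and an invertible leading coefficient. The sum in (3.13) therefore determines $b_1,b_2,\dots,b_k$ successively. □

*Proof of Theorem 3.4.* (i) Here $\Pi=\mathrm{Id}$ and $2k-1\le m$. The mapping (3.13) has degree at most $k$ in $\lambda$, so the visible data determine it. Apply Lemma 3.7 and Theorem 3.3.

(ii) Here $m\le2k-2$, so $J<k$. For a set $E$ of $J$ users, consider the linear map

$$(h_j)_{j\in E}\longmapsto\sum_{j\in E}R_j(\lambda)h_j\pmod{\lambda^J}$$

between spaces of dimension $Jd$. Its determinant is a polynomial in the Hessians.

When every $A_j=\mathrm{Id}$, invertibility reduces to that of the matrix $\big(\binom{k-j}{r}\big)_{j\in E,\,0\le r<J}$. This matrix evaluates a basis of the polynomials of degree less than $J$ at $J$ distinct points, so it is invertible. Thus, for almost every tuple of Hessians, the map is invertible for every $E$.

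Let $E$ be the complement of the chosen users. For $j\notin E$, choose $h_j$ so that $f_j+\langle h_j,\cdot\rangle$ has the prescribed minimizer. Then solve for the remaining $h_j$ so that

$$\sum_{j=1}^kR_j(\lambda)h_j=O(\lambda^J).$$

The constant coefficient gives $\sum_jh_j=0$, so $x^\star$ is unchanged. The polynomial $P$ is unchanged, and $p$ changes by $O(\lambda^{J+1})$. The visible data agree, and Theorem 3.3 applies. □

*Proof of Theorem 3.5.* By (3.13), there are $d\times(d+1)$ matrices $G_j$, which determine the mapping, such that

$$y_n^{(s)}-x_n=\sum_{j=1}^k\lambda_n^jG_j\binom1{x_n}.$$

The first $N=k(d+1)$ rounds determine the $G_j$ if the $N\times N$ matrix with rows

$$\big(\lambda_n^j(1,x_n^{\mathsf T})\big)_{j=1}^k,\qquad0\le n<N,$$

is invertible. Its determinant is a polynomial in $x_0$ and the coefficients of all objectives. We show that this polynomial is nonzero. For that purpose the Hessians need not be positive definite.

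Set all users' objectives to zero, take $x_0=(1,\dots,1)$, and let

$$\nabla f^{(0)}(x)=-(S+1)\,\mathrm{diag}(t_1,\dots,t_d)\,x.$$

Then $x_{n,l}=\prod_{i<n}(1+\lambda_it_l)$ has degree $n$ in $t_l$. Put $x_{n,0}:=1$. Laplace expansion by coordinates expresses the determinant as a sum of terms

$$\pm\prod_{l=0}^d\Big(\det(\lambda_n^j)_{n\in E_l,\,1\le j\le k}\prod_{n\in E_l}x_{n,l}\Big),$$

where $(E_0,\dots,E_d)$ runs over the partitions of the rows into sets of size $k$. The Vandermonde factors are nonzero because the step sizes are positive and distinct.

Order monomials lexicographically, starting with $t_d$. Exactly one term contains the largest monomial: the one in which $E_d$ consists of the last $k$ rows, $E_{d-1}$ of the preceding $k$, and so on. The determinant is therefore a nonzero polynomial and vanishes only on a null set. Lemma 3.7 proves the first assertion.

For the lower bound, fix all data outside the subnetwork. Its first $N$ messages form a polynomial map from an open set of dimension $kd(d+3)/2$ into $\mathbb R^{Nd}$. This map has locally constant rank outside a null set. If $N<k(d+3)/2$, its fibers through such points have positive dimension. Along a fiber, induction shows that the operator's iterates and all other messages also agree during these rounds. □

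## 4. Application to storage allocation.

In the storage model of [10, section 4], peer $i$ has private supply and demand slopes $a^{(i)}$ and $b^{(i)}$. Substituting its affine supply and demand functions into its negative welfare gives

$$f^{(i)}(p_s,p_o)=\frac\omega2\big(b^{(i)}p_s^2+a^{(i)}p_o^2\big)+\text{constant},$$

where $\omega$ is the known weight on social welfare. Its mapping is the projection onto a box of nonnegative prices.

Suppose that the solution is interior to every peer's box, and run the unperturbed method. The operator's own constraint may be active. By Proposition 2.1, the peers' projections are eventually inactive and both coordinates of $x_n$ are positive. From then on,

$$\frac{y^{(s)}_{n,1}}{x_{n,1}}=\prod_i\big(1-\omega\lambda_nb^{(i)}\big),\qquad\frac{y^{(s)}_{n,2}}{x_{n,2}}=\prod_i\big(1-\omega\lambda_na^{(i)}\big),$$

where the products run over the $k$ peers of subnetwork $s$. Both are polynomials of degree $k$ in $\lambda_n$ with constant term one. Any $k$ such rounds with distinct step sizes therefore reveal both unordered lists of slopes. As in Theorem 3.5, this assumes exact arithmetic.

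The experiments in [10] use three exponents. On unconstrained quadratic instances with $d\ge2$, Theorems 3.2 and 3.4 classify them as follows.

| $a$ | $m$ | All pairs with equal totals concealable | Subnetwork sizes generically exposed in full |
|---|---|---|---|
| 0.45 | 2 | yes | $k=1$ |
| 0.25 | 4 | no | $k\le2$ |
| 0.10 | 10 | no | $k\le5$ |

The exponent reported there as the fastest, $a=0.10$, is the one that exposes the most.

## 5. Conclusion and future work.

For unconstrained subnetworks, unbiased noise can add confidentiality of individual objectives to the convergence theorem of [10] exactly when the step sizes are cube summable. For linear-quadratic instances, the divergence of $\sum\lambda_n^{2j-1}$ and $\sum\lambda_n^{2j}$ decides which coefficients the operator learns, however the noise is scheduled.

These lower bounds concern Algorithm 3.1 and the noise in Assumption 3.2. They do not cover cryptographic aggregation, masks that cancel between subnetworks, or persistent random changes to the objectives such as those in [6, 12].

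Three questions remain open. The first is whether Theorem 3.3 has an analogue for nonlinear data. The second is how much of the Hessians is visible when $k>\lceil m/2\rceil$. The third is the exact number of rounds in Theorem 3.5, where our bounds differ by a factor less than two.
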